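# The Price of Sharing Permutations in Permutation-Sensitive Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation-sensitive graph neural network reads the neighbors of a node in several orders, with the aim of reading every pair consecutively at least once. Huang et al. achieved this with $\lfloor n/2\rfloor$ cyclic orders of $n$ neighbors, removing the logarithmic factor of random sampling. Their construction gives each node its own orders. We show that the saving cannot be extended to orders of the whole node set, such as those sampled in Relational Pooling. In the worst case over graphs of maximum degree $\Delta$, the necessary and sufficient number of shared orders is $(3/\pi^2+o(1))\Delta\ln\Delta$, even if the orders are tailored to the graph. For ordered $k$-tuples of neighbors, with $k$ fixed, it is $(1/\zeta(k)+o(1))\Delta^{k-1}\ln\Delta$, where $\zeta$ is the Riemann zeta function. If fewer than $b\le\sqrt\Delta$ other neighbors may interrupt a tuple, it is $\Theta\big((\Delta/b)^{k-1}(1+\ln\Delta/b)\big)$.

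## 1 Introduction

Recurrent aggregators let a Graph Neural Network (GNN) model relations among the neighbors of a node, but their output depends on the order of the input. Janossy Pooling [2] and Relational Pooling (RP) [3] remove this dependence by averaging over all permutations. In practice only a few permutations can be sampled, so it matters how they are chosen.

Huang, Wang, Li and He [1] proposed a concrete criterion: every two neighbors of a node should be consecutive in some sampled order. They estimated that independent sampling needs about $n\ln n$ orders of $n$ neighbors. Their model, PG-GNN, uses a cyclic permutation group to meet the criterion with the optimal $\lfloor n/2\rfloor$ rings, or twice as many for both directions. They left dependencies of higher order to future work.

This improvement changes two things at once. The permutations become correlated, and they become *private* to each neighborhood. A permutation in RP, by contrast, orders the whole node set, and every neighborhood inherits its order from it. We call such an order *shared*. It is specified by one sort key per node, and inserting an edge does not disturb the relative order of the other neighbors. It is natural to ask whether well-correlated shared orders, perhaps generated by a cleverer group, also achieve linear sampling complexity.

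We prove that they do not, and we determine asymptotically what they can achieve. For every fixed arity $k$, we exhibit a graph of maximum degree at most $\Delta$ on which any $\lambda\Delta^{k-1}$ shared orders miss at least roughly an $e^{-\zeta(k)\lambda}$ fraction of the $k$-ary dependencies, until this fraction falls to about $1/\Delta$. Independent sampling misses a fraction of about $e^{-\lambda}$, so correlation can improve the exponent by at most the factor $\zeta(k)$. For pairs this factor is $\pi^2/6$. We then give a sampling strategy over finite fields that comes arbitrarily close to this factor on every graph. Together, the two results give the worst-case sampling complexity with its leading constant. Finally, we show that the logarithmic penalty disappears exactly when the aggregator can bridge $\Omega(\ln\Delta)$ intervening neighbors.

## 2 Related Work

**Permutation-Sensitive Aggregation.** GraphSAGE [4] applies an LSTM to randomly ordered neighbors. Murphy et al. [2, 3] study averages over permutations, their approximation by sampling, and $k$-ary dependencies. The closest work to ours is [1], whose covering criterion we adopt. Its lower bound counts the pairs in one neighborhood and is linear in the degree.

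**Covering a Single Set.** Walecki's classical construction covers a complete graph by Hamiltonian cycles [5]. Chan, Har-Peled and Jones [6] use it to build locality-sensitive orderings. White [7] studies analogues for longer tuples through multiply transitive groups. Large complete uniform hypergraphs have recently been decomposed into tight Hamiltonian cycles, subject to divisibility [8].

**Orders of Bounded-Degree Structures.** Füredi and Kahn [9] combined random orders with the local lemma to bound the dimension of posets of degree $\Delta$. Erdős, Kierstead and Trotter [10] obtained a lower bound of $\Omega(\Delta\log\Delta)$ for that problem from random posets. We borrow both general approaches. A logarithm is not automatic in such problems: Scott and Wood [11] showed that $20\Delta$ orders suffice to separate all pairs of disjoint edges. The integral $\int_0^\infty-\ln(1-e^{-u})\,du=\pi^2/6$, which underlies our constant for pairs, also appears in bootstrap percolation [12].

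***Relations to Our Work.*** (i) We require one family of orders to cover many overlapping neighborhoods at once. (ii) A routine use of the local lemma gives $O(\Delta^{k-1}\ln\Delta)$ such orders, but we know of no earlier lower bound beyond the counting bound $\Omega(\Delta^{k-1})$. (iii) We close this gap, including the leading constant, and our lower bound assumes no group structure or sampling rule.

## 3 The Sampling Complexity of Shared Arrangements

We first define the problem, then give the lower bound and a matching strategy, and finally treat aggregators with longer memory.

### 3.1 Preliminaries

Let $G=(\mathcal V,\mathcal E)$ be a finite simple undirected graph with $N$ nodes and maximum degree at most $\Delta$. Let $\mathcal N(v)$ be the neighborhood of $v$. We write $[n]=\{1,\dots,n\}$, $(n)_j=n(n-1)\cdots(n-j+1)$ and $\zeta(k)=\sum_{j\ge1}j^{-k}$. The arity $k\ge2$ is fixed, implicit constants may depend on it, and asymptotics are for $\Delta\to\infty$.

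A *tuple* is a sequence $x=(x_1,\dots,x_k)$ of distinct nodes. A *$k$-ary dependency* is a pair $(v,x)$ with all $x_i\in\mathcal N(v)$. An *arrangement* is a directed ring, and it is *shared* if it consists of all nodes of $\mathcal V$.

A shared arrangement $\sigma$ *carries* $x$ if, walking along the ring from $x_1$, we meet $x_2,\dots,x_k$ in this order. The other nodes passed on the way from $x_1$ to $x_k$ form the *gap* $I_\sigma(x)$. For an integer $b\ge1$, we say that $\sigma$ *$b$-covers* $(v,x)$ if it carries $x$ and
$$|I_\sigma(x)\cap\mathcal N(v)|<b.$$
Thus $x$ appears, in order, within $k+b-1$ consecutive positions of the ring induced on $\mathcal N(v)$. We say *covers* for $1$-covers. The case $k=2$, $b=1$ is the criterion of [1].

Let $F_{k,b}(\Delta)$ be the least $r$ such that every graph of maximum degree at most $\Delta$ has $r$ shared arrangements that together $b$-cover all its $k$-ary dependencies. The arrangements may depend on the graph. Put $F_k=F_{k,1}$. Define $\bar F_k$ in the same way, except that it is enough to cover a tuple or its reverse. Adding the reversed arrangements shows that
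$$F_k(\Delta)\le2\bar F_k(\Delta).\tag{1}$$

One arrangement $b$-covers at most $\Delta b^{k-1}$ of the $(\Delta)_k$ dependencies at a node of degree $\Delta$. This gives the *counting bound*
$$F_{k,b}(\Delta)\ge(\Delta-1)_{k-1}/b^{k-1},\tag{2}$$
which applies to private arrangements as well.

A linear order becomes a ring when its ends are joined. Our constructions use linear orders and never rely on the joint, so the bounds on shared arrangements hold under either convention. Appendix A lists the standard tools that we use.

### 3.2 A Lower Bound for Every Shared Family

**Theorem 1.** *Fix $k\ge2$. There is a constant $C$ such that, for all large $\Delta$, some graph with maximum degree at most $\Delta$ and at most $\Delta\ln^3\Delta$ nodes has the following property. For every integer $1\le b\le\ln\Delta$ and every family of $r$ shared arrangements, the fraction of $k$-ary dependencies that are not $b$-covered is at least*
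$$(1-o(1))\,e^{-\zeta(k)\lambda}-\frac{(\ln\Delta)^C}{\Delta},\qquad\text{where }\lambda=\frac{b^kr}{\Delta^{k-1}}.\tag{3}$$
*The $o(1)$ term depends only on $k$ and $\Delta$.*

Here is the idea for $b=1$. In a random graph of density $p$, a gap of size $s$ contains a neighbor of $v$ with probability $1-(1-p)^s$. Give the gap the weight $-\ln(1-(1-p)^s)$. These blocking events are positively correlated, so a tuple whose gaps have total weight $W$ is blocked in every arrangement with probability at least $e^{-W}$. All arrangements have the same multiset of gap sizes. The average of $W$ is therefore about $\zeta(k)\lambda$, however the arrangements are chosen.

The difficulty is that the arrangements are chosen after the graph. We handle short gaps by a union bound over all small set systems, and we show that long gaps cover very little. Appendix B contains the proof.

The expression (3) is positive when $\zeta(k)\lambda\le\ln\Delta-(C+1)\ln\ln\Delta$. Hence
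$$F_{k,b}(\Delta)\ge\frac{\Delta^{k-1}}{\zeta(k)\,b^k}\big(\ln\Delta-O(\ln\ln\Delta)\big)\qquad(1\le b\le\ln\Delta).\tag{4}$$

### 3.3 An Optimal Sampling Strategy

To match (3) for $b=1$, almost all tuples should receive the same weight, and their blocking events should be almost independent. Independent sampling fails the first requirement, because the number of orders in which a tuple lies close together fluctuates. We use one label per node to equalize the weights and further labels to make the blocking events independent.

Fix a real $\eta>0$ and an integer $T\ge1$. Let $q$ be the smallest prime with $q^2\ge\Delta/\eta$. Let $\Phi$ contain one functional from each pair $\pm\varphi$ of nonzero linear functionals on $\mathbb F_q^{k-1}$. Let $\Psi$ contain one nonzero linear functional on $\mathbb F_q^k$ from each class of scalar multiples. One *round* is generated as follows.

1. Give each node $u$ a label $y_u\in\mathbb F_q^{k-1}$, and a label $z_{u,\varphi}\in\mathbb F_q^k$ for each $\varphi\in\Phi$. All labels are independent and uniform.
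2. For each $(\varphi,\psi)\in\Phi\times\Psi$, sort $\mathcal V$ lexicographically by the key
$$\big(\psi(z_{u,\varphi}),\ \varphi(y_u)\big)\in\{0,\dots,q-1\}^2.$$
Ties are broken by a fixed order of $\mathcal V$.

We call the two coordinates of the key the *bucket* and the *position*. By the prime number theorem, the number of orders in a round is
$$R=\frac{q^{k-1}-1}{2}\cdot\frac{q^k-1}{q-1}=\Big(\frac12+o(1)\Big)\Big(\frac\Delta\eta\Big)^{k-1}.\tag{5}$$
For $g\in[T]^{k-1}$ write $|g|=g_1+\dots+g_{k-1}$, and set
$$\rho=\prod_{g\in[T]^{k-1}}\big(1-e^{-\eta(|g|+1)}\big).$$

**Lemma 2.** *Fix $k\ge2$.*

*(a) Fix $\eta$, $T$ and $m\ge1$. In a graph of maximum degree at most $\Delta$, take any $m$ dependencies whose tuples have pairwise distinct underlying sets. The probability that one round covers none of them, even up to reversal, is at most $\rho^m+o(1)$, uniformly over the graph and the dependencies.*

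*(b) For every $\varepsilon>0$ there are $\eta$ and $T$ with $\eta^{k-1}\ln(1/\rho)\ge\zeta(k)-\varepsilon$.*

**Corollary 3.** *Fix $k\ge2$ and $\varepsilon>0$. There is a constant $C_\varepsilon$ such that the following holds for all large $\Delta$, every finite set $\mathcal V$ and every $\lambda\ge0$. Some random family of at most $\lambda\Delta^{k-1}$ shared arrangements misses each $k$-ary dependency of each graph on $\mathcal V$ of maximum degree at most $\Delta$ with probability at most $C_\varepsilon e^{-(\zeta(k)-\varepsilon)\lambda}$.*

Both statements are proved in Appendix C. For comparison, a uniformly random arrangement covers a given dependency at a node of degree $\Delta$ with probability $1/(\Delta-1)_{k-1}$. Independent sampling therefore has miss probability $e^{-(1+o(1))\lambda}$. Corollary 3 improves this exponent by almost the factor $\zeta(k)$ without looking at the edges.

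For complete coverage, we run rounds until the miss probability is slightly below $1/\Delta$. The remaining tuples are then sparse enough to be placed side by side in $O(\Delta^{k-1})$ further orders. Appendix D carries this out and proves our main result.

**Theorem 4.** *For every fixed $k\ge2$,*
$$F_k(\Delta)=\Big(\frac1{\zeta(k)}+o(1)\Big)\Delta^{k-1}\ln\Delta,\qquad\bar F_k(\Delta)=\Big(\frac1{2\zeta(k)}+o(1)\Big)\Delta^{k-1}\ln\Delta.$$

**Complexity.** Table 1 compares private and shared arrangements. At every fixed arity, sharing costs a factor $\Theta(\ln\Delta)$.

*Table 1: Worst-case number of arrangements needed at maximum degree $\Delta$.*

| Dependencies | Private | Shared (Theorem 4) |
|---|---|---|
| Unordered pairs | $\lfloor\Delta/2\rfloor$ [1] | $(3/\pi^2+o(1))\Delta\ln\Delta$ |
| Ordered pairs | $\Delta-O(1)$ [1] | $(6/\pi^2+o(1))\Delta\ln\Delta$ |
| Ordered $k$-tuples | $\Theta(\Delta^{k-1})$, by (2) and Lemma D.1 | $(1/\zeta(k)+o(1))\Delta^{k-1}\ln\Delta$ |

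### 3.4 Aggregators with Longer Memory

A recurrent aggregator may also relate inputs that are a few steps apart. The parameter $b$ measures this ability.

**Theorem 5.** *For every fixed $k\ge2$, uniformly over integers $1\le b\le\sqrt\Delta$,*
$$F_{k,b}(\Delta)=\Theta\left(\Big(\frac\Delta b\Big)^{k-1}\Big(1+\frac{\ln\Delta}b\Big)\right).$$

The proof is in Appendix E. For pairs, the complexity is $\Theta(\Delta/b+\Delta\ln\Delta/b^2)$, so memory pays off quadratically until $b$ reaches $\ln\Delta$. In the stated range, shared arrangements meet the counting bound (2) up to a constant factor if and only if $b=\Omega(\ln\Delta)$.

## 4 Conclusion and Future Work

The linear sampling complexity of PG-GNN depends on each neighborhood having its own arrangements. With shared arrangements, the coupon-collector logarithm is unavoidable in the worst case, and correlation improves the error exponent by the factor $\zeta(k)$ and no more.

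These results concern the covering criterion of [1] and its extension to bounded windows. They do not limit what a recurrent network with unrestricted memory can compute. Our hard graphs also have heavily overlapping neighborhoods, and we do not know whether graphs of large girth force the logarithm. The leading constant in Theorem 5 for $b$ of order $\ln\Delta$ is open as well.

## Appendix A: Background on Probability

We use three standard facts [13].

**Chernoff bounds.** Let $X$ be binomial with mean $\mu>0$. For $t\ge0$, we have $\Pr(X\le\mu-t)\le e^{-t^2/(2\mu)}$. For $\mu'\ge\mu$ and $0<\delta\le1$, we have $\Pr(X\ge(1+\delta)\mu')\le e^{-\delta^2\mu'/3}$.

**Harris's inequality.** If $A_1,\dots,A_n$ are increasing events in finitely many independent Bernoulli variables, then $\Pr(\bigcap_iA_i)\ge\prod_i\Pr(A_i)$.

**Lovász local lemma.** Suppose that each of finitely many events has probability at most $\theta$ and is mutually independent of all but at most $d\ge1$ of the others. If $4\theta d\le1$, then with positive probability none of them occurs.

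## Appendix B: Proof of Theorem 1

Throughout this appendix $\Delta$ is large, and
$$L=\ln\Delta,\qquad p=L^{-3},\qquad N=\lfloor(1-p)\Delta/p\rfloor.$$
In particular, $N\le\Delta L^3$ and $\ln(N+1)\le2L$. We also use four parameters of size $L^{O(1)}$:
$$a=\lceil5L/p\rceil,\qquad S=\lceil(k+L)a\rceil,\qquad M=(S+1)^{k-1},\qquad K=3LSM/p.$$
For integers $s\ge b\ge1$, define the weight
$$w_b(s)=-\ln\Pr\big(\mathrm{Bin}(s,p)\ge b\big).$$

### B.1 The Hard Graph

**Lemma B.1.** *There is a graph on $N$ nodes with the following properties.*

*(P1) Every degree is at most $\Delta$.*

*(P2) For every set $A$ of $a$ nodes, fewer than $2a$ nodes have no neighbor in $A$.*

*(P3) Let $1\le b\le L$ be an integer, let $x$ be a tuple, and let $0\le n\le M$. Let $I_1,\dots,I_n$ be node sets disjoint from $x$ with $b\le|I_j|\le S$. Then the number of nodes that are adjacent to all of $x$ and have at least $b$ neighbors in every $I_j$ is at least*
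$$(1-2p)Np^k\exp\Big(-\sum_{j=1}^nw_b(|I_j|)\Big)-K.$$

**Proof.** Include each edge independently with probability $p$. We show that each property fails with probability $o(1)$.

Every degree has mean at most $(1-p)\Delta$. By Chernoff's bound, (P1) fails with probability at most $N\exp(-p^2(1-p)\Delta/3)=o(1)$.

If (P2) fails, there are two disjoint sets of $a$ nodes with no edge between them. This has probability at most $N^{2a}e^{-pa^2}\le e^{-aL}$.

For (P3), fix $b,x,I_1,\dots,I_n$, and let $U$ be the union of $x$ and the sets $I_j$. Then $|U|\le k+SM\le pN$. Let $X$ count the nodes outside $U$ that have the required adjacencies. Distinct nodes outside $U$ use disjoint sets of potential edges to $U$, so $X$ is binomial. Each requirement is an increasing event, so Harris's inequality gives
$$\mu:=\mathbb EX\ge(1-p)Np^k\exp\Big(-\sum_jw_b(|I_j|)\Big).$$
Since $(p\mu+K)^2\ge4p\mu K$, Chernoff's bound gives
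$$\Pr\big(X\le(1-p)\mu-K\big)\le e^{-2pK}=e^{-6LSM}.$$
There are at most $LN^k(N+1)^{SM}\le e^{3LSM}$ choices of $b,x,I_1,\dots,I_n$. A union bound and the inequality $(1-p)^2\ge1-2p$ finish the proof. $\square$

### B.2 The Weight Supplied by One Arrangement

A tuple carried by an arrangement is determined by its first node and by the $k-1$ numbers of nodes skipped between successive entries. An arrangement therefore carries at most $N\binom{s+k-2}{k-2}$ tuples with gap size $s$. Put
$$\Lambda_b=\sum_{s\ge b}\binom{s+k-2}{k-2}w_b(s).$$

**Lemma B.2.** *For every $b\ge1$, we have $\Lambda_b\le b^k\Lambda_1$. Moreover, $p^{k-1}\Lambda_1\le\zeta(k)+O(p)$.*

**Proof.** Expanding the logarithm gives $w_1(s)=\sum_{j\ge1}(1-p)^{js}/j$. Sum over $s$ first and use $(1-p)^j\le1/(1+jp)$:
$$\Lambda_1=\sum_{j\ge1}\frac1j\Big[\big(1-(1-p)^j\big)^{-(k-1)}-1\Big]\le\sum_{j\ge1}\frac1j\Big[\Big(1+\frac1{jp}\Big)^{k-1}-1\Big]=\sum_{i=1}^{k-1}\binom{k-1}i\frac{\zeta(i+1)}{p^i}.$$
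This proves the second claim.

For the first, let $t=\lfloor s/b\rfloor\ge1$. Among $s$ trials there are $b$ disjoint groups of $t$ trials, and a success in every group gives at least $b$ successes. Hence $w_b(s)\le b\,w_1(t)$. Also $s+i\le b(t+i)$ for every $i\ge1$, so
$$\binom{s+k-2}{k-2}\le b^{k-2}\binom{t+k-2}{k-2}.$$
Each $t$ arises from $b$ values of $s$. Summing gives $\Lambda_b\le b^k\Lambda_1$. $\square$

### B.3 Counting Missed Dependencies

Take the graph of Lemma B.1, an integer $1\le b\le L$, and any $r$ shared arrangements. We may assume $\lambda\le L$, since otherwise (3) is negative. The number of tuples is $NQ$, where
$$Q=(N-1)_{k-1}=(1+O(p))(\Delta/p)^{k-1}.$$
Consequently,
$$rb^k/Q=(1+O(p))\lambda p^{k-1}\le2L^{-2}.\tag{6}$$
Call a gap *short* if its size is at most $S$, and *long* otherwise.

**Step 1: almost all tuples are regular.** Call a tuple *regular* if none of the $r$ arrangements carries it with gap size less than $b$, and at most $M$ of them carry it with a short gap.

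At most $rNb^{k-1}$ tuples violate the first condition. Each arrangement carries at most $N(S+1)^{k-1}=NM$ tuples with a short gap, so at most $rN$ tuples violate the second. By (6), the regular tuples form a fraction $\gamma\ge1-4L^{-2}$ of all tuples.

**Step 2: short gaps leave many dependencies.** For a regular tuple $x$, let $W(x)$ be the sum of $w_b(|I_\sigma(x)|)$ over the arrangements $\sigma$ that carry $x$ with a short gap. The sum of $W$ over all regular tuples is at most $rN\Lambda_b$. By Lemma B.2 and (6), its average is at most
$$\frac{r\Lambda_b}{\gamma Q}\le(1+O(L^{-2}))\,\zeta(k)\lambda\le\zeta(k)\lambda+O(1/L).$$

Apply (P3) to each regular $x$ and its short gaps. Every node $v$ counted there gives a dependency $(v,x)$ that no arrangement $b$-covers with a short gap. By Jensen's inequality, the number of these dependencies is at least
$$\gamma NQ\,(1-2p)Np^k\,e^{-\zeta(k)\lambda-O(1/L)}-KN^k=(1-o(1))N\Delta^ke^{-\zeta(k)\lambda}-KN^k.\tag{7}$$

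**Step 3: long gaps cover few dependencies.** Suppose that $\sigma$ $b$-covers $(v,x)$ with a long gap. The arc from $x_1$ to $x_k$ contains at most $k+b-1$ neighbors of $v$, including its two ends. Its other nodes form at most $k+b-2$ runs, and there are more than $S-b\ge(k+b-2)a$ of them. The arc therefore contains a set $A$ of $a$ consecutive nodes, none adjacent to $v$.

For a fixed $\sigma$, there are $N$ choices of $A$ and, by (P2), fewer than $2a$ choices of $v$. Given these, each $x_i$ is among the $k+b$ neighbors of $v$ that immediately precede $A$ or the $k+b$ that immediately follow it. Hence all $r$ arrangements together $b$-cover at most
$$2arN(2k+2b)^k\le N\Delta^{k-1}L^{O(1)}\tag{8}$$
dependencies with long gaps. Here we used $r\le L\Delta^{k-1}$.

**Step 4: conclusion.** Subtract (8) from (7), and note that $KN^k\le N\Delta^{k-1}L^{O(1)}$. By (P1), the graph has at most $N\Delta^k$ dependencies. Dividing by this number gives (3). $\square$

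## Appendix C: Proofs of Lemma 2 and Corollary 3

### C.1 Proof of Lemma 2(a)

Let the dependencies be $(v^j,x^j)$ for $j\in[m]$. Implicit constants in this proof may depend on $k,\eta,T,m$.

**Positions.** Expose the labels $y_u$ first. Suppose that the labels of a tuple $x$ are affinely independent. Then for each $g\in[T]^{k-1}$ there is a unique linear functional $\varphi_{x,g}$ with
$$\varphi_{x,g}(y_{x_{i+1}}-y_{x_i})=g_i\qquad(1\le i<k).\tag{9}$$
It is nonzero because $q>T$. We claim that the following four statements hold together with probability $1-o(1)$.

(i) The labels of each $x^j$ are affinely independent.

(ii) For every $x=x^j$ and every $g$, the residue $\varphi_{x,g}(y_{x_1})$ lies in $\{1,\dots,q-1-(k-1)T\}$.

(iii) The $mT^{k-1}$ functionals $\varphi_{x^j,g}$ are pairwise distinct, even up to sign.

(iv) For every $j$, every $\varphi\in\Phi$ and every $c\in\mathbb F_q$, at most $(1+q^{-1/3})\eta q$ neighbors $u$ of $v^j$ have $\varphi(y_u)=c$.

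For (i), the $k-1$ successive differences are independent uniform vectors of $\mathbb F_q^{k-1}$. They form a basis with probability $1-O(1/q)$.

For (ii), condition on these differences. They determine $\varphi_{x,g}$, while $y_{x_1}$ remains uniform. The residue is thus uniform, and the failure probability is $O(1/q)$.

For (iii), two functionals with the same $j$ and different $g$ differ even up to sign, because $q>2T$. For $j\ne j'$, choose a node $u$ of $x^{j'}$ that is not in $x^j$, and let $u'$ be next to $u$ in the tuple $x^{j'}$. Condition on all labels except $y_u$. This determines $\varphi_{x^j,g}$, and $\varphi_{x^j,g}(y_u-y_{u'})$ is uniform. An equality $\varphi_{x^j,g}=\pm\varphi_{x^{j'},g'}$ would force this value into $\pm[T]$, which has probability at most $2T/q$.

For (iv), each count is binomial with mean at most $\Delta/q\le\eta q$. By Chernoff's bound and a union bound, the failure probability is at most $mq^k\exp(-\eta q^{1/3}/3)=o(1)$.

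**Buckets.** Fix labels $y$ satisfying (i)–(iv). Consider one pair $(j,g)$, write $(v,x)=(v^j,x^j)$, and let $\varphi$ be the member of $\Phi$ among $\pm\varphi_{x,g}$. By (9) and (ii), the positions $\varphi(y_{x_1}),\dots,\varphi(y_{x_k})$ are strictly monotone and span an interval $J$ of $|g|+1$ integers. Let $B$ be the set of neighbors of $v$ outside $x$ whose positions lie in $J$. By (iv),
$$|B|\le(1+o(1))(|g|+1)\eta q.$$

Expose the labels $z_{x_i,\varphi}$. Their $k-1$ successive differences do not span $\mathbb F_q^k$, so some $\psi\in\Psi$ is constant on these $k$ labels. Choose the first such $\psi$. In the order indexed by $(\varphi,\psi)$, all of $x$ lies in one bucket. Each node of $B$ falls into this bucket independently with probability $1/q$. Say that $(j,g)$ is *blocked* if at least one does. Then
$$\Pr\big((j,g)\text{ is blocked}\mid y\big)=1-(1-1/q)^{|B|}\le1-e^{-\eta(|g|+1)}+o(1).$$

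Every node between $x_1$ and $x_k$ in this order lies in the same bucket and has its position in $J$. So if $(j,g)$ is not blocked, the order covers $(v,x)$ up to reversal.

Given $y$, the blocking event depends only on the labels $z_{\cdot,\varphi}$. By (iii), different pairs $(j,g)$ use different $\varphi$, so these events are conditionally independent. If all $m$ dependencies are missed, all $mT^{k-1}$ pairs are blocked. This has conditional probability at most $\rho^m+o(1)$. Adding the probability that (i)–(iv) fail proves the claim. $\square$

### C.2 Proof of Lemma 2(b)

Expand each logarithm in $\ln(1/\rho)$ and sum the geometric series in $g_1,\dots,g_{k-1}$. By monotone convergence,
$$\lim_{T\to\infty}\eta^{k-1}\ln(1/\rho)=\sum_{j\ge1}\frac{e^{-j\eta}}j\Big(\frac\eta{e^{j\eta}-1}\Big)^{k-1}.$$
As $\eta\to0$, the $j$-th term tends to $j^{-k}$. By Fatou's lemma, the sum exceeds $\zeta(k)-\varepsilon$ for small $\eta$. Fix such an $\eta$ and take $T$ large. $\square$

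### C.3 Proof of Corollary 3

Choose $\eta$ and $T$ by Lemma 2(b), with $\varepsilon/2$ in place of $\varepsilon$. Take $t=\lfloor\lambda\Delta^{k-1}/(2R)\rfloor$ independent rounds, together with the reverses of all their orders. By (5), $t\ge(1-o(1))\lambda\eta^{k-1}-1$. Lemma 2(a) with $m=1$ bounds the miss probability by
$$(\rho+o(1))^t\le\rho^{-1}e^{-(\zeta(k)-\varepsilon)\lambda}$$
for all large $\Delta$. $\square$

## Appendix D: Proof of Theorem 4

**Lemma D.1.** *Let $D$ be a positive integer, and let $\mathcal H$ be a family of $k$-subsets of a finite set, with every element in at most $D$ members. There are $k\cdot k!\cdot D$ linear orders of the set such that every ordering of every member of $\mathcal H$ occurs as a contiguous block in one of them.*

**Proof.** Each member meets at most $k(D-1)$ others. Greedy coloring thus splits $\mathcal H$ into $kD$ classes of pairwise disjoint sets. For each class, take $k!$ orders in which every set of the class is contiguous and runs through all its internal orderings. $\square$

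Applied to all $k$-subsets of one neighborhood, this lemma gives the private bound $O(\Delta^{k-1})$ in Table 1.

**Proof of Theorem 4.** By (1) and (4), it suffices to prove the upper bound on $\bar F_k$. Fix $0<\varepsilon<1$ and choose $\eta,T$ by Lemma 2(b). Given a graph of maximum degree at most $\Delta$, run
$$t=\left\lceil\frac{(1+\varepsilon)\ln\Delta}{\ln(1/\rho)}\right\rceil$$
independent rounds. Then $\rho^t\le\Delta^{-1-\varepsilon}$. By (5), the number of orders used is
$$tR\le\frac{1+\varepsilon+o(1)}{2(\zeta(k)-\varepsilon)}\,\Delta^{k-1}\ln\Delta.\tag{10}$$

Call a $k$-set *unfinished* if it underlies the tuple of a dependency that none of these orders covers, even up to reversal. Let $D_u$ be the number of unfinished sets containing the node $u$. At most $k\Delta^k$ dependencies have $u$ in their tuple.

Put $m=\lceil6/\varepsilon\rceil$. Every sequence of $m$ distinct unfinished sets containing $u$ is witnessed by $m$ such dependencies with distinct underlying sets. By Lemma 2(a) and the independence of the rounds,
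$$\mathbb E\,(D_u)_m\le(k\Delta^k)^m(\rho^m+o(1))^t\le\Delta^{m(k-1-\varepsilon)+o(1)}.$$
The last step uses $t=O(\ln\Delta)$, so that $(1+o(1))^t=\Delta^{o(1)}$. Markov's inequality now gives, for large $\Delta$,
$$\Pr(D_u\ge\Delta^{k-1})\le\frac{\mathbb E\,(D_u)_m}{(\Delta^{k-1})_m}\le\Delta^{-\varepsilon m+o(1)}\le\Delta^{-5}.$$

The orders induced on $\mathcal N(v)$ depend only on the labels of the nodes in $\mathcal N(v)$. Hence $D_u$ depends only on labels within distance two of $u$. The event $D_u\ge\Delta^{k-1}$ is therefore mutually independent of the corresponding events at all nodes at distance more than four from $u$. This excludes at most $2\Delta^4$ other events. By the local lemma, some outcome has $D_u<\Delta^{k-1}$ for every $u$.

Fix this outcome and apply Lemma D.1 to the unfinished sets. A tuple that forms a contiguous block has an empty gap, so it is covered in every neighborhood containing it. Thus $k\cdot k!\cdot\Delta^{k-1}$ further orders complete the cover. This number is of lower order than (10), and letting $\varepsilon\to0$ finishes the proof. $\square$

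## Appendix E: Proof of Theorem 5

The lower bound follows from (4) when $b\le\ln\Delta$, and from (2) otherwise.

For the upper bound, use Bertrand's postulate to choose a prime $q$ between $e^2k\Delta/b$ and $2e^2k\Delta/b$. Since $b\le\sqrt\Delta$, we have $q\ge\sqrt\Delta$. We use a simpler round with no buckets. Draw independent uniform labels $y_u\in\mathbb F_q^{k-1}$. For each nonzero linear functional $\varphi$, sort the nodes by $\varphi(y_u)\in\{0,\dots,q-1\}$, breaking ties by a fixed order. Such a round has fewer than $q^{k-1}$ orders.

Fix a dependency $(v,x)$ and expose the labels of $x$. As in (i) and (ii) of Appendix C.1, with probability $1-O(1/q)$ the functional $\varphi_{x,(1,\dots,1)}$ exists and gives $x_1,\dots,x_k$ consecutive increasing positions.

Each other neighbor of $v$ lands in these $k$ positions independently with probability $k/q$. The corresponding order $b$-covers $(v,x)$ unless at least $b$ of them do, which has probability at most
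$$\binom\Delta b\Big(\frac kq\Big)^b\le\Big(\frac{ek\Delta}{bq}\Big)^b\le e^{-b}.$$
Put $\beta=\min\{b,\ln\Delta\}\ge1$. One round fails to $b$-cover $(v,x)$ with probability at most $e^{-b}+O(\Delta^{-1/2})$. For large $\Delta$, each of these two terms is at most $\frac12e^{-\beta/4}$.

Run $t=\lceil4(k+3)\ln\Delta/\beta\rceil$ independent rounds. The probability that some dependency at a given node $v$ is not $b$-covered is at most $\Delta^k\cdot\Delta^{-k-3}=\Delta^{-3}$. This event depends only on the labels of $\mathcal N(v)$, so it is mutually independent of all but at most $\Delta^2$ of the other such events. By the local lemma, some outcome $b$-covers every dependency. The number of orders is at most
$$tq^{k-1}=O\left(\Big(\frac\Delta b\Big)^{k-1}\Big(1+\frac{\ln\Delta}b\Big)\right).\qquad\square$$
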